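# Convex duality and jumps of vector-valued BV-minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem in BV for autonomous, convex, coercive integrands $f$ of linear growth. We prove that all generalized minimizers belong to $\mathrm W^{1,1}$ if $f^\infty(z)-f(z)$ grows at least like $|z|^{1/3}$, where $f^\infty$ is the recession function. No smoothness or ellipticity is needed. For $n\ge3$ independent variables and an unrestricted number of components, the exponent is optimal: for every $\beta<1/3$ there is a smooth, strictly convex integrand for which $f^\infty-f$ grows at least like $|z|^\beta$, the dual solution is continuous, and the unique minimizer jumps across a hyperplane. For $n=2$ we obtain such examples when $\beta<1/5$. We also give an integrability criterion for the dual solution with a sharp exponent, and a planar vector-valued example in which uniqueness up to constants fails.

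**MSC (2020):** 49N60, 49N15 (primary); 26B25, 26B30 (secondary)

**Contents**

1. Introduction
2. Statement of the results
3. Preliminaries
4. A lower bound for the dual solution and the regularity statements
5. Integrands with prescribed extremals
6. An oscillating construction
7. Jumps and non-uniqueness

## 1 Introduction

Let $n$ and $N$ be positive integers, let $\Omega\subset\mathbb R^n$ be a bounded open set with Lipschitz boundary, and let $u_0\in \mathrm W^{1,1}(\mathbb R^n,\mathbb R^N)$. We consider the problem to

$$\text{minimize}\quad\int_\Omega f(\nabla w)\,\mathrm dx\quad\text{in } u_0+\mathrm W^{1,1}_0(\Omega,\mathbb R^N).\tag{P}$$

The integrand $f\colon\mathbb R^{Nn}\to\mathbb R$ is always assumed to be convex and to satisfy, with positive constants,

$$c|z|-C\le f(z)\le C(1+|z|).\tag{Lin}$$

Problem (P) then has generalized minimizers in $\mathrm{BV}(\Omega,\mathbb R^N)$; see Section 3.1. With $f^*$ denoting the conjugate function, the dual problem is to

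$$\text{maximize}\quad R_{u_0}[\sigma]:=\int_\Omega\big[\sigma\cdot\nabla u_0-f^*(\sigma)\big]\,\mathrm dx\quad\text{among divergence-free }\sigma\in \mathrm L^\infty(\Omega,\mathbb R^{Nn}).\tag{P*}$$

Its solutions take values in the bounded convex set $K:=\{f^*<\infty\}$. We write

$$d_K(\tau):=\operatorname{dist}(\tau,\mathbb R^{Nn}\setminus K).$$

Beck & Schmidt [6] characterized the extremals of both problems by pointwise relations. They also proved that all generalized minimizers lie in $\mathrm W^{1,1}$ if $d_K(\sigma)$ is locally bounded away from zero for a dual solution $\sigma$ [6, Theorem 2.3]. They introduce this hypothesis as a slight strengthening of the automatic condition $f^*(\sigma)<\infty$. The present paper asks how much of the strengthening is needed.

The most natural case in which to hope that none is needed is that of an open set $K$. Then $f^*$ blows up at $\partial K$, and the dual functional itself penalizes approach to the boundary. In terms of $f$, openness means that $f^\infty(z)-f(z)\to\infty$ as $|z|\to\infty$, so that $f$ has no asymptotes. We quantify this by requiring, for some $\beta\in(0,1)$ and positive constants $c,C$,

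$$f^\infty(z)-f(z)\ge c|z|^\beta-C\qquad\text{for all }z\in\mathbb R^{Nn}.\tag{G$_\beta$}$$

We show that openness of $K$ does not exclude jumps, even if $f$ is smooth and strictly convex and $\sigma$ is continuous. If $n\ge3$ and all $N$ are admitted, then (G$_\beta$) guarantees $\mathrm W^{1,1}$-regularity exactly when $\beta\ge1/3$. The corresponding critical blow-up rate of $f^*$ is $d_K^{-1/2}$.

Earlier results on $\mathrm W^{1,1}$-regularity mostly rest on the $\mu$-ellipticity condition
$$c(1+|z|)^{-\mu}\le\nabla^2f(z)\le C(1+|z|)^{-1}.$$
Following work of Bildhauer [7] and Beck & Schmidt [5], Fußangel, Gmeineder & Nguyen [10] recently obtained $\mathrm W^{1,1}$-regularity for $\mu\le3$ without any boundedness assumption. Weaker upper bounds on $\nabla^2f$ are treated by Beck, Gmeineder & Schäffner [4]. In the other direction, minimizers with jumps have long been known for $x$-dependent integrands [12, 7]. Gmeineder [13] constructed autonomous scalar examples for all $\mu>3$, starting from a model integrand which has an asymptote.

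Our positive results need no upper bound on $\nabla^2f$, and the main one involves no derivatives of $f$ at all. Our examples produce jumps in the absence of asymptotes. For smooth radial integrands $f(z)=F(|z|)$, absence of asymptotes is the condition $\int^\infty tF''(t)\,\mathrm dt=\infty$. Beck, Bulíček & Maringová [3] identified this condition, for a class of scalar radial problems, as the criterion for Lipschitz solvability with arbitrary smooth domains and data. Our examples show that for general systems it does not even give interior $\mathrm W^{1,1}$-regularity.

## 2 Statement of the results

We call $f$ *regular* if it satisfies (Lin), is of class $\mathrm C^\infty$, and has a positive definite Hessian at every point. Our main result is the following.

**Theorem 2.1 (jumps below the exponent 1/3).** *Suppose that either $n\ge3$ and $0<\beta<\frac13$, or $n=2$ and $0<\beta<\frac15$. Let $0<\theta<1$ and $\Omega=(-1,1)^n$. Then there are $N\in\mathbb N$, a boundary datum $u_0$, and a regular integrand $f$ satisfying (G$_\beta$) such that:*

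1. *(P) has exactly one generalized minimizer $u$. It is bounded, attains the boundary values, and satisfies*
$$\mathrm D^su=(e_1\otimes e_1)\,\mathscr H^{n-1}\llcorner(\Omega\cap\{x_1=0\}).$$
2. *The unique dual solution $\sigma$ is continuous on $\overline\Omega$, and $d_K(\sigma)^{-\theta}\in \mathrm L^1(\Omega)$.*

*If $\beta\le\frac1{257}$ and $\theta<\frac78$, one can take $N=6$.*

At the exponent $1/3$ such examples cease to exist.

**Theorem 2.2 (regularity at the exponent 1/3).** *Let $n$ and $N$ be arbitrary, and let $f$ be convex with (Lin) and (G$_{1/3}$). Then every generalized minimizer of (P) belongs to $\mathrm W^{1,1}(\Omega,\mathbb R^N)$. If, in addition, $f$ is strictly convex and $\Omega$ is connected, any two generalized minimizers differ by a constant.*

Attainment of the boundary values is not asserted here. We also stress that the number $N$ in our construction tends to infinity as $\beta$ approaches the end of its range. We do not determine the optimal exponent for a fixed $N$, and for $n=2$ the range $\frac15\le\beta<\frac13$ remains open.

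The proof of Theorem 2.2 uses a lower bound which is valid without (G$_\beta$).

**Theorem 2.3 (lower bound near the singular part).** *Let $f$ be convex with (Lin), let $u$ be a generalized minimizer of (P), and let $\sigma$ be a dual solution. If $U\subset\Omega$ is open and $|\mathrm D^su|(U)>0$, then*

$$\liminf_{\delta\searrow0}\frac{\mathscr L^n(\{x\in U: d_K(\sigma(x))<\delta\})}{\delta}>0.$$

In our autonomous setting, the hypothesis of [6, Theorem 2.3] can therefore be replaced by an integrability condition.

**Corollary 2.4 (an integral duality criterion).** *Let $f$ be convex with (Lin). If a dual solution satisfies $1/d_K(\sigma)\in \mathrm L^1_{\rm loc}(\Omega)$, then all generalized minimizers belong to $\mathrm W^{1,1}(\Omega,\mathbb R^N)$. The hypothesis holds, in particular, if $f\in \mathrm C^2$ and $\nabla^2f(z)\ge c(1+|z|)^{-2}$ with $c>0$.*

*Proof.* For $U\Subset\Omega$, the quotient in Theorem 2.3 is at most the integral of $1/d_K(\sigma)$ over $U\cap\{d_K(\sigma)<\delta\}$, which tends to zero. Under the Hessian bound, formula (3.1) below gives

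$$d_K(\nabla f(z))=\min_{|e|=1}\int_0^\infty\nabla^2f(z+te)(e,e)\,\mathrm dt\ge\frac c{1+|z|}.$$

It remains to use $\sigma=\nabla f(\nabla u)$ and $\nabla u\in\mathrm L^1$. ∎

By Theorem 2.1, the exponent $1$ in this criterion cannot be lowered, even for regular integrands without asymptotes and continuous dual solutions.

Finally, we turn to uniqueness. For a regular integrand on a connected domain, the existence of one $\mathrm C^1$ generalized minimizer implies uniqueness up to constants [6, Corollary 2.5]. Here $\mathrm C^1$ cannot be replaced by $\mathrm W^{1,p}$ for any finite $p$, even if $K$ is open.

**Theorem 2.5 (non-uniqueness).** *Let $1\le p<\infty$, $n=2$, $N=13$, and $\Omega=(-1,\pi)\times(0,\pi)$. There are a datum $u_0$ and a regular integrand satisfying (G$_\beta$) for some $\beta>0$ with the following properties. The dual solution is continuous in $\Omega$, and for some $u\in \mathrm W^{1,p}(\Omega,\mathbb R^{13})$ all the functions*

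$$u+\lambda\,\mathbb 1_{(0,\pi)^2}\,e_{13},\qquad 0\le\lambda\le1,$$

*are generalized minimizers of (P).*

**Remark 2.6.** Our numbering of the results of [6], and this remark, refer to the version dated June 6, 2013. Corollary 2.4 of that version deduces local Lipschitz regularity from strict convexity of $f$ and continuity of $\sigma$. The examples above show that a further hypothesis is needed. The proof there uses $\sigma(x)\in\operatorname{Im}\partial f$ at every point, whereas the extremality relations give this only almost everywhere. The inclusion does hold everywhere in the situation of [6, Corollary 2.5], and none of the results of [6] used below is affected.

Let us indicate where the exponent comes from. Suppose that a bounded map oscillates along a hyperplane with wavelength $a$ and slope $1/a$, and that a bounded field $\sigma$ follows this oscillation in a layer of thickness $r$. There $f^*(\sigma)$ can be of size $1/a$. Correcting the divergence of $\sigma$ requires a normal flux of size $r/a$. If $r\lesssim a^2$, this flux can be diverted into a third coordinate direction within distance $a$ of the hyperplane. This suggests $f^*(\sigma)\approx r^{-1/2}$ at distance $r$, where $d_K(\sigma)\approx r$. Section 6 realizes these rates up to an arbitrarily small loss in the exponents.

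## 3 Preliminaries

### 3.1 Notation and the Dirichlet problem in BV

The letters $c$ and $C$ denote positive constants which may change from line to line. We identify $\mathbb R^{Nn}$ with the $N\times n$ matrices and take divergences row by row. We write $\rho_r$ for a standard even mollifier supported in the ball $\mathrm B_r$.

A function $u\in\mathrm{BV}(\Omega,\mathbb R^N)$ is extended by $u_0$ outside $\Omega$. Thus $\mathrm Du=\nabla u\,\mathscr L^n+\mathrm D^su$ is a measure on $\overline\Omega$, which records any deviation from the boundary values. With $f^\infty(z):=\lim_{t\to\infty}f(tz)/t$ and $\xi_u:=\mathrm d\mathrm D^su/\mathrm d|\mathrm D^su|$, we put

$$f(\mathrm Du):=f(\nabla u)\mathscr L^n+f^\infty(\xi_u)|\mathrm D^su|,\qquad\overline F_{u_0}[u]:=f(\mathrm Du)(\overline\Omega).$$

A *generalized minimizer* of (P) is a minimizer of $\overline F_{u_0}$. We will use that $|\mathrm Du|$ vanishes on $\mathscr H^{n-1}$-null sets [1, Lemma 3.76].

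### 3.2 Convex duality

The function $f^\infty$ is the support function of $K$. Consequently,

$$d_K(\tau)=\min_{|e|=1}\big[f^\infty(e)-\tau\cdot e\big]\qquad\text{for }\tau\in\overline K.\tag{3.1}$$

In particular, $d_K$ is concave on $K$.

**Lemma 3.1.** *Let $\gamma=\beta/(1-\beta)$. Then (G$_\beta$) holds if and only if $f^*\ge c\,d_K^{-\gamma}-C$ on $K$ for some $c,C>0$.*

*Proof.* Assume (G$_\beta$), and choose $e$ attaining the minimum in (3.1). Then

$$f^*(\tau)\ge\sup_{t>0}\big[t\,\tau\cdot e-f(te)\big]\ge\sup_{t>0}\big[ct^\beta-t\,d_K(\tau)\big]-C=c'd_K(\tau)^{-\gamma}-C.$$

Conversely, (3.1) and the bound for $f^*$ give

$$f(z)=\sup_{\tau\in K}\big[\tau\cdot z-f^*(\tau)\big]\le f^\infty(z)-\inf_{\delta>0}\big[\delta|z|+c\delta^{-\gamma}\big]+C=f^\infty(z)-c'|z|^\beta+C.\qquad∎$$

We need the following results of Beck & Schmidt. By [6, Theorem 1.1 and (3.2)], dual solutions exist and $\min\overline F_{u_0}=\max R_{u_0}$. By [6, Theorem 2.1], every generalized minimizer $u$ and every dual solution $\sigma$ satisfy

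$$f(\nabla u)+f^*(\sigma)=\sigma\cdot\nabla u\qquad\text{a.e. in }\Omega.\tag{3.2}$$

In particular, $f^*(\sigma)\in\mathrm L^1(\Omega)$. If $f\in\mathrm C^1$, then $\sigma=\nabla f(\nabla u)$, and the dual solution is unique. The same theorem, combined with [6, (7.1)], identifies Anzellotti's pairing [2] of $\sigma$ and $\mathrm Du$ with the measure $f(\mathrm Du)+f^*(\sigma)\mathscr L^n$. In the interior this means

$$-\int_\Omega\sigma\cdot(u\otimes\nabla\eta)\,\mathrm dx=\int_\Omega\eta\,\mathrm df(\mathrm Du)+\int_\Omega\eta f^*(\sigma)\,\mathrm dx\qquad\text{for }\eta\in\mathrm C^\infty_{\rm cpt}(\Omega).\tag{3.3}$$

To verify our examples we use a simple version of the converse implication.

**Lemma 3.2.** *Let $f$ be regular. Let $\sigma$ be a divergence-free Borel field on a neighborhood of $\overline\Omega$ which takes values in $\overline K$ and is continuous at $\mathscr H^{n-1}$-a.e. point. Suppose that $u\in\mathrm{BV}(\Omega,\mathbb R^N)$ satisfies*

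$$\sigma=\nabla f(\nabla u)\quad\text{a.e. in }\Omega,\qquad\sigma\cdot\xi_u=f^\infty(\xi_u)\quad|\mathrm D^su|\text{-a.e. on }\overline\Omega.$$

*Then $u$ is a generalized minimizer and $\sigma$ is the dual solution. Every generalized minimizer $w$ satisfies $\nabla w=\nabla u$ a.e. and $|\mathrm D^sw|(\{d_K(\sigma)>0\})=0$.*

*Proof.* For $w\in\mathrm{BV}(\Omega,\mathbb R^N)$, the extension of $w-u_0$ is supported in $\overline\Omega$. Hence $\int(\sigma*\rho_r)\cdot\mathrm d\mathrm D(w-u_0)=0$ for small $r$. Dominated convergence gives $\int_{\overline\Omega}\sigma\cdot\mathrm d\mathrm Dw=\int_\Omega\sigma\cdot\nabla u_0\,\mathrm dx$. Since $f^*(\sigma)=\sigma\cdot\nabla u-f(\nabla u)$ is integrable, we obtain

$$\overline F_{u_0}[w]-R_{u_0}[\sigma]=\int_\Omega\big[f(\nabla w)+f^*(\sigma)-\sigma\cdot\nabla w\big]\mathrm dx+\int_{\overline\Omega}\big[f^\infty(\xi_w)-\sigma\cdot\xi_w\big]\mathrm d|\mathrm D^sw|.$$

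Both integrands are non-negative, and both vanish for $w=u$. Thus $u$ and $\sigma$ are extremal, and the integrands vanish for every generalized minimizer. The remaining claims follow from the injectivity of $\nabla f$ and from (3.1). ∎

## 4 A lower bound for the dual solution and the regularity statements

In this section $u$ is a generalized minimizer and $\sigma$ is a dual solution. Differentiability estimates for dual solutions go back to Seregin [18] and Bildhauer & Fuchs [8]. The following difference estimate is in the same spirit, but needs only convexity. We set

$$g_r(x):=\int\big[f(\nabla u(y))+f^*(\sigma(x))-\sigma(x)\cdot\nabla u(y)\big]\rho_r(x-y)\,\mathrm dy\ \ge0.$$

**Lemma 4.1.** *For $0\le\eta\in\mathrm C^\infty_{\rm cpt}(\Omega)$ there is a constant $C_0$ such that, for all small $r>0$,*

$$\int\eta\,\big(d_K(\sigma)*\rho_r\big)\,\mathrm d|\mathrm D^su|+\int\eta\,g_r\,\mathrm dx\le C_0r.$$

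*Proof.* As $\sigma$ is bounded and $u\in\mathrm{BV}$, we have

$$I:=-\iint\rho_r(x-y)\,\big(\sigma(x)-\sigma(y)\big)\cdot\big((u(x)-u(y))\otimes\nabla\eta(x)\big)\,\mathrm dy\,\mathrm dx\le C_0r.$$

We expand the product. To the two terms in which $\sigma$ and $u$ have the same argument we apply (3.3), with test functions $\eta$ and $\eta*\rho_r$. In the other two we integrate by parts and use $\operatorname{div}\sigma=0$. With $\mu:=f(\mathrm Du)+f^*(\sigma)\mathscr L^n$, this yields

$$I=\int\eta\,\mathrm d\mu+\int\eta\,(\mu*\rho_r)\,\mathrm dx-\int\eta\,(\sigma*\rho_r)\cdot\mathrm d\mathrm Du-\int\eta\,\sigma\cdot(\mathrm Du*\rho_r)\,\mathrm dx.$$

For $\tau\in K$ define the measure $G_\tau:=f(\mathrm Du)+f^*(\tau)\mathscr L^n-\tau\cdot\mathrm Du$. By (3.1),

$$G_\tau\ge\big[f(\nabla u)+f^*(\tau)-\tau\cdot\nabla u\big]\mathscr L^n+d_K(\tau)|\mathrm D^su|,$$

and both summands on the right are non-negative. Regrouping the terms of $I$, we find

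$$I=\iint\eta(x)\rho_r(x-y)\,\mathrm dG_{\sigma(y)}(x)\,\mathrm dy+\iint\eta(x)\rho_r(x-y)\,\mathrm dG_{\sigma(x)}(y)\,\mathrm dx.$$

The claim follows by keeping the singular part in the first integral and the absolutely continuous part in the second. ∎

*Proof of Theorem 2.3.* At $\mathscr H^{n-1}$-a.e. $x\in\Omega$, and hence at $|\mathrm D^su|$-a.e. $x\in\Omega$, we have

$$\limsup_{r\searrow0}r^{1-n}|\mathrm Du|(\mathrm B_r(x))<\infty,\qquad\lim_{r\searrow0}r^{1-n}\int_{\mathrm B_r(x)}|\nabla u|\,\mathrm dy=0;$$

see [1, Theorem 2.56] and [9, Section 2.4.3]. By Egorov's theorem and inner regularity, there are a compact set $E\subset U$ with $M:=|\mathrm D^su|(E)>0$ and a function $\varepsilon(r)\to0$ such that

$$|\mathrm Du|(\mathrm B_r(x))\le Cr^{n-1},\qquad\int_{\mathrm B_r(x)}|\nabla u|\,\mathrm dy\le\varepsilon(r)r^{n-1}\tag{4.1}$$

for all $x\in E$ and all $r$ below a fixed radius.

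Put $\nu_r:=(|\mathrm D^su|\llcorner E)*\rho_r$. This function has integral $M$, vanishes outside the $r$-neighborhood of $E$, and is bounded by $C/r$ because of (4.1). Fix $0\le\eta\in\mathrm C^\infty_{\rm cpt}(U)$ with $\eta=1$ near $E$. Lemma 4.1 gives $\int d_K(\sigma)\nu_r\,\mathrm dx\le C_0r$. By Chebyshev's inequality, the set

$$E_r:=\{x:\operatorname{dist}(x,E)<r,\ d_K(\sigma(x))<2C_0r/M\}$$

satisfies $\int_{E_r}\nu_r\,\mathrm dx\ge M/2$. Therefore

$$\mathscr L^n(E_r)\ge cr\qquad\text{for all small }r,\tag{4.2}$$

which proves the theorem. ∎

*Proof of Theorem 2.2.* Suppose that $|\mathrm D^su|(\Omega)>0$, and take $E$, $\eta$ and $E_r$ as above. By Lemma 3.1, we have $f^*(\sigma)\ge cr^{-1/2}-C$ a.e. on $E_r$. On the other hand, for small $h\ge r$ and a.e. $x\in E_r$, the definition of $g_h$ and (4.1) give

$$f^*(\sigma(x))\le g_h(x)+C\big(1+(|\nabla u|*\rho_h)(x)\big)\le g_h(x)+C+C\frac{\varepsilon(2h)}h.$$

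We average over $E_r$. Lemma 4.1 at the scale $h$ and (4.2) yield

$$r^{-1/2}\le C\Big(1+\frac hr+\frac{\varepsilon(2h)}h\Big),$$

with $C$ independent of $r$ and $h$. Choose $h=\kappa\sqrt r$ for a fixed $\kappa>0$, multiply by $\sqrt r$, and let $r\searrow0$. The result is $1\le C\kappa$, which is false for small $\kappa$. Hence $u\in\mathrm W^{1,1}(\Omega,\mathbb R^N)$.

If $f$ is strictly convex, (3.2) determines $\nabla u$ from $\sigma$. This gives the uniqueness assertion. ∎

## 5 Integrands with prescribed extremals

As in the counterexamples of Šverák & Yan [19] and Mooney & Savin [16], we first construct the solution and then extend the resulting data to a convex integrand. We perform the extension on the dual side, where the blow-up at $\partial K$ can be prescribed.

Let $Q:=[-4,4]^n$, and let $S\subset\mathbb R^n$ be a non-empty closed null set. A *triple* $(z,\sigma,\varphi)$ consists of smooth maps $z,\sigma\colon\mathbb R^n\setminus S\to\mathbb R^{Nn}$ and $\varphi\colon\mathbb R^n\setminus S\to\mathbb R$. These are the intended values of $\nabla u$, of the dual solution, and of $f^*(\sigma)$. We associate with a triple the quantities

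$$A_x(\tau):=\varphi(x)+z(x)\cdot(\tau-\sigma(x)),\qquad B(x,y):=\varphi(y)-A_x(\sigma(y)).$$

Triples can be *stacked* by concatenating the rows of $z$, concatenating the rows of $\sigma$, and adding the functions $\varphi$. Both $A$ and $B$ are additive under this operation.

**Proposition 5.1.** *Let $K\subset\mathbb R^{Nn}$ be bounded, open and convex with $0\in K$. Let $\gamma>0$ and $\overline\Omega\subset\operatorname{int}Q$. Suppose that a triple satisfies $\sigma(Q\setminus S)\subset K$ and, for $x,y\in Q\setminus S$:*

- *(a) $B(x,y)\ge c_0|x-y|^2$ with $c_0>0$;*
- *(b) as $\operatorname{dist}(x,S)\to0$, we have $d_K(\sigma(x))\to0$, and $A_x\to-\infty$ locally uniformly on $K$;*
- *(c) $\varphi\ge c_1d_K(\sigma)^{-\gamma}-C$ with $c_1>0$.*

*Then there is a regular integrand $f$ with $\{f^*<\infty\}=K$ which satisfies (G$_{\gamma/(1+\gamma)}$) and $\nabla f(z(x))=\sigma(x)$ for all $x\in\overline\Omega\setminus S$.*

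*Proof.* We call a function locally strongly convex if, near each point, it remains convex after subtraction of some positive multiple of $|\tau|^2$.

*Step 1: an envelope.* The map $\sigma$ is bounded and locally Lipschitz on $Q\setminus S$. Hence $\sup_y|\sigma(y)-\sigma(x)|/|y-x|$ is locally bounded in $x\in Q\setminus S$. A partition of unity provides a smooth function $\delta\colon Q\setminus S\to(0,1]$ with

$$\delta(x)|\sigma(y)-\sigma(x)|^2\le\tfrac{c_0}2|x-y|^2\qquad\text{for all }x,y\in Q\setminus S.$$

For $\tau\in K$ set

$$\Theta(x,\tau):=A_x(\tau)+\delta(x)|\tau-\sigma(x)|^2,\qquad H(\tau):=\sup_{x\in Q\setminus S}\Theta(x,\tau).$$

By (b), when $\tau$ ranges over a compact subset of $K$, the supremum can be restricted to a compact subset of $Q\setminus S$. Thus $H$ is finite and locally strongly convex.

Fix $y\in\overline\Omega\setminus S$. By (a),

$$\Theta(x,\sigma(y))\le\varphi(y)-\tfrac{c_0}2|x-y|^2,$$

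with equality at $x=y$. So $y$ is the unique maximum point of $\Theta(\cdot,\sigma(y))$, and it is interior and non-degenerate. By compactness, all maximum points of $\Theta(\cdot,\tau)$ are close to $y$ when $\tau$ is close to $\sigma(y)$. The implicit function theorem, applied to $\nabla_x\Theta=0$, shows that there is exactly one, and that it depends smoothly on $\tau$. Hence $H$ is smooth near $\sigma(y)$. Since $\Theta(y,\cdot)$ touches $H$ from below there,

$$H(\sigma(y))=\varphi(y),\qquad\nabla H(\sigma(y))=z(y).\tag{5.1}$$

By (b), the set $\Sigma:=\sigma(\overline\Omega\setminus S)$ is relatively closed in $K$.

*Step 2: blow-up at the boundary.* Since $d_K$ is concave, the function $c_1d_K(\tau)^{-\gamma}+|\tau|^2-C_1$ is strongly convex on $K$. For large $C_1$ it is strictly smaller than $H$ on $\Sigma$, by (c). We replace $H$ by the maximum of the two functions. This changes nothing near $\Sigma$ and achieves

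$$H\ge c_1d_K^{-\gamma}-C_1.\tag{5.2}$$

*Step 3: smoothing.* We use Richberg's gluing argument [17]; compare also [11]. Let $\vartheta_\epsilon$ be a smooth convex function on $\mathbb R$ with $\vartheta_\epsilon(t)=|t|$ for $|t|\ge\epsilon$, and put

$$\max\nolimits_\epsilon(a,b):=\tfrac12\big(a+b+\vartheta_\epsilon(a-b)\big).$$

This function is smooth, convex, non-decreasing in each variable, and at least $\max(a,b)$. It commutes with addition of the same number to both arguments. It therefore preserves local strong convexity.

The set where $H$ is not locally smooth is relatively closed in $K$ and disjoint from $\Sigma$. Choose closed balls $V_i\subset K\setminus\Sigma$, forming a locally finite family in $K$, whose concentric open balls of half the radius cover this set.

We modify $H$ successively on these balls. Take a smooth $\chi$ equal to $1$ on the smaller ball and to $-1$ near $\partial V_i$. Choose first $\epsilon$ and then $r$ so small that $H*\rho_r+2\epsilon\chi$ is strongly convex on $V_i$ and $|H*\rho_r-H|<\epsilon$ there. On $V_i$ replace $H$ by

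$$\max\nolimits_\epsilon(H,\ H*\rho_r+2\epsilon\chi).$$

The new function equals $H$ near $\partial V_i$, and it is locally strongly convex and at least $H$. It is smooth on the smaller ball and wherever $H$ was smooth. By local finiteness, the process yields $H\in\mathrm C^\infty(K)$ with $\nabla^2H>0$ which still satisfies (5.1) and (5.2).

*Step 4: conjugation.* Extend $H$ by $\infty$ outside $K$. By (5.2) the extension is lower semicontinuous, so $f:=H^*$ satisfies $f^*=H$. For every $z$, the function $H(\tau)-z\cdot\tau$ has a unique minimum point in $K$. Hence $\nabla H\colon K\to\mathbb R^{Nn}$ is a diffeomorphism, with inverse $\nabla f$. Condition (Lin) holds because $K$ is bounded, $H$ is bounded below, and $H$ is bounded near $0$. Thus $f$ is regular. The remaining claims follow from (5.1), (5.2) and Lemma 3.1. ∎

## 6 An oscillating construction

Let $n\ge2$ and $S:=\{x\in\mathbb R^n:x_1\in\pi\mathbb Z\}$. Fix an even $\pi$-periodic function $t=t(x_1)$, smooth outside $\pi\mathbb Z$, which equals $\operatorname{dist}(x_1,\pi\mathbb Z)$ where this distance is at most $1$ and takes values in $[1,2]$ elsewhere. When two points $x,y$ occur, we write $t=t(x_1)$ and $\bar t=t(y_1)$.

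We fix real parameters $\alpha,s,q,\ell$ and an integer $m\ge2$ with

$$0<2\alpha<s\le1-\alpha,\qquad q>1,\qquad\ell=\begin{cases}2+\alpha&\text{if }n\ge3,\\4&\text{if }n=2,\end{cases}\qquad q^{m-1}\ge\frac{\ell(1+\alpha)}\alpha,\tag{6.1}$$

and we put

$$\gamma:=\frac{s-2\alpha}{\ell q(1+\alpha)}.\tag{6.2}$$

Constants may depend on these parameters, but not on the index $k$ used below.

**Proposition 6.1.** *Let $N=2m+2$. There is a triple $(\nabla v,\sigma,\varphi)$ such that $v$ and $\sigma$ extend continuously to $Q$, $\operatorname{div}\sigma=0$ in $\operatorname{int}Q$, and $v\in\mathrm W^{1,p}(\operatorname{int}Q,\mathbb R^N)$ for $1\le p<1/s$. Moreover, for $x,y\in Q\setminus S$ and $\tau\in\mathbb R^{Nn}$,*

$$\sigma_{11}=1-t^{1+\alpha},\qquad\varphi\ge c\,t^{-(1+\alpha)\gamma}-C,\tag{6.3}$$

$$B(x,y)\ge|x-y|^2,\tag{6.4}$$

$$A_x(\tau)\le-(1-\tau_{11})\,t^{-s}+C(1+|\tau|)\,t^{\alpha-s}.\tag{6.5}$$

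*Proof.* The first two components will give a positive contribution to $B$. The other $2m$ components will make $\varphi$ large, at the price of a negative contribution which can be absorbed.

*Step 1: the first two components.* Define

$$v^1:=\int_0^{x_1}t(\xi)^{-s}\,\mathrm d\xi,\qquad\sigma^1:=\big(1-t^{1+\alpha},\ x_2\,\partial_1(t^{1+\alpha}),\ 0,\dots,0\big),\qquad\varphi^1:=-\frac{1+\alpha}{1+\alpha-s}\,t^{1+\alpha-s}.$$

Since $t^{1+\alpha}$ is of class $\mathrm C^1$, the field $\sigma^1$ is continuous and divergence-free. The function $B$ of this triple is

$$D(t,\bar t):=(1+\alpha)\int_t^{\bar t}(t^{-s}-\xi^{-s})\,\xi^\alpha\,\mathrm d\xi\ \ge0.$$

Restricting the integration to $[3\bar t/4,\bar t]$ and to $[t/2,3t/4]$, respectively, we see that

$$D(t,\bar t)\ge c\,t^{-s}\,\bar t^{\,1+\alpha}\quad\text{if }2t\le\bar t,\qquad D(t,\bar t)\ge c\,t^{1+\alpha-s}\quad\text{if }2\bar t\le t.\tag{6.6}$$

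For the second component we take the harmonic polynomial $v^2:=(n-1)x_1^2-x_2^2-\dots-x_n^2$, with $\sigma^2:=\nabla v^2$ and $\varphi^2:=\frac12|\nabla v^2|^2$. Its function $B$ is

$$\tfrac12|\nabla v^2(x)-\nabla v^2(y)|^2\ge2|x-y|^2.\tag{6.7}$$

*Step 2: scales.* Choose $0<a_1\le\frac18$ with $a_1^{q-1}\le\frac18$. For $k\ge1$ set

$$a_{k+1}:=a_k^q,\qquad r_k:=a_k^\ell,\qquad R_k:=a_k^{\alpha-s},\qquad\lambda_k:=a_k^{-1-\alpha},\qquad\kappa_k:=a_k^\alpha.$$

The last condition in (6.1) gives

$$a_{k+m}^\alpha\le r_{k+1}^{1+\alpha}.\tag{6.8}$$

We also have

$$a_{k+1}\le\frac{a_k}8,\qquad r_k\le\frac{a_k}8,\qquad a_{k+m}\le\frac{r_{k+1}}8,\qquad\lambda_k\le a_{k+m}^{-\alpha},\qquad r_k\lambda_k\le a_k.\tag{6.9}$$

Here the third and fourth inequalities follow from (6.8), and the last from $\ell\ge2+\alpha$.

*Step 3: curves of constant speed.* We identify $\mathbb R^2$ with $\mathbb C$ and use one-dimensional corrugations of the kind introduced by Kuiper [15]. For $k\le0$ put $R_k:=0$, $T_k:=1$ and $W_k:=0$. The Bessel function

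$$J_0(\omega)=\frac1{2\pi}\int_0^{2\pi}e^{i\omega\sin\xi}\,\mathrm d\xi$$

is real, equals $1$ at $0$, and has a zero in $(0,3)$. For $k\ge1$ we can thus choose $\omega_k\in(0,3)$ with $J_0(\omega_k)=R_{k-m}/R_k$. Define

$$T_k(\xi):=T_{k-m}(\xi)\,e^{i\omega_k\sin(\lambda_k\xi)},\qquad W_k(\xi):=R_k\int_0^\xi T_k.$$

Then $|T_k|=1$ and $|T_k'|\le3(\lambda_1+\dots+\lambda_k)\le4\lambda_k$. Furthermore,

$$W_k'-W_{k-m}'=R_kT_{k-m}\big[e^{i\omega_k\sin(\lambda_k\xi)}-J_0(\omega_k)\big].$$

The bracket has a primitive bounded by $C/\lambda_k$, and $|T_{k-m}'|\le4a_k^{-\alpha}$ by (6.9). Integration by parts gives

$$|W_k-W_{k-m}|\le CR_k\lambda_k^{-1}a_k^{-\alpha}=CR_ka_k\qquad\text{on }[-4,4].\tag{6.10}$$

*Step 4: the oscillating components.* Fix a smooth $\chi\colon\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For $j=1,\dots,m$ define the $\mathbb R^2$-valued map

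$$w^j(x):=\sum_{k\ge1,\ k\equiv j\ (\mathrm{mod}\ m)}\chi(t/a_k)\,(W_k-W_{k-m})(x_2).$$

The sum is locally finite outside $S$, and it converges uniformly on $Q$ by (6.10). For $k\equiv j$ it telescopes to

$$w^j(x)=W_k(x_2)\qquad\text{if }2a_{k+m}\le t\le a_k.\tag{6.11}$$

For $a_k\le t\le2a_k$ it equals $W_{k-m}+\chi(t/a_k)(W_k-W_{k-m})$, and for $t\ge2a_j$ it vanishes. By (6.10), we have $|\nabla w^j|\le CR_k$ in $Q$ where $2a_{k+m}\le t\le2a_k$. Since $R_k$ increases with $k$, we conclude that, on $Q\setminus S$,

$$|\nabla w^j|\le Ct^{\alpha-s},\qquad\text{and}\qquad|\partial_2w^j|\le R_k\quad\text{if }t\ge2a_{k+m},\ k\equiv j.\tag{6.12}$$

*Step 5: the corresponding dual fields.* Choose smooth non-negative functions $b_k$ and $\tilde b_k$ on $(0,\infty)$ with equal integrals such that

$$\operatorname{spt}b_k\subset[r_{k+1}/2,\,2r_k],\qquad b_k\le\kappa_k,\qquad b_k=\kappa_k\text{ on }[r_{k+1},r_k],$$

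$$\operatorname{spt}\tilde b_k\subset[a_k/4,\,a_k/2],\qquad\tilde b_k\le C\kappa_kr_k/a_k.$$

Put $P_k(x_1):=\int_0^{x_1}(b_k-\tilde b_k)(t(\xi))\,\mathrm d\xi$. Then $|P_k|\le2\kappa_kr_k$, and $P_k$ vanishes unless

$$r_{k+1}/2\le t\le a_k/2.\tag{6.13}$$

We define fields $Y_k$ with values in the $2\times n$ matrices by listing their columns:

$$Y_k:=\begin{cases}\big(-P_kT_k',\ \ b_kT_k,\ \ -x_3\,\tilde b_kT_k',\ \ 0,\dots,0\big)&\text{if }n\ge3,\\[1mm]\big(-P_kT_k',\ \ (b_k-\tilde b_k)T_k\big)&\text{if }n=2.\end{cases}$$

Here $P_k$ is evaluated at $x_1$, $T_k$ at $x_2$, and $b_k,\tilde b_k$ at $t$. Each $Y_k$ is smooth and divergence-free, and it is supported in the region (6.13). From (6.9) we obtain, on $Q$,

$$|P_kT_k'|\le C\kappa_ka_k,\qquad|Y_k|\le C\kappa_k,\qquad\tilde b_kR_k\le C\kappa_ka_k^{1+\alpha-s}.\tag{6.14}$$

As $\sum\kappa_k<\infty$, the fields $Y^j:=\sum_{k\equiv j}Y_k$ are continuous on $Q$ and divergence-free in its interior. They are smooth outside $S$. Let $w$ and $Y$ be obtained by concatenating the rows of the $w^j$ and of the $Y^j$, respectively. We will use the triple $(\nabla w,Y,Y\cdot\nabla w)$, for which

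$$A_x(\tau)=\nabla w(x)\cdot\tau,\qquad B(x,y)=Y(y)\cdot\big(\nabla w(y)-\nabla w(x)\big).\tag{6.15}$$

Write $h_k:=b_k$ if $n\ge3$ and $h_k:=b_k-\tilde b_k$ if $n=2$. By (6.9), the region (6.13) lies inside the region in (6.11). Hence

$$Y\cdot\nabla w=\sum_kh_k(t)R_k.$$

For $r_{k+1}\le t\le r_k$ we have

$$b_k(t)R_k=a_k^{2\alpha-s}=r_{k+1}^{-(1+\alpha)\gamma}\ge t^{-(1+\alpha)\gamma}.$$

These intervals cover $(0,r_1]$, and $\sum\tilde b_kR_k$ is bounded by (6.14). Therefore

$$Y\cdot\nabla w\ge t^{-(1+\alpha)\gamma}-C.\tag{6.16}$$

*Step 6: the negative contribution.* Let $x,y\in Q\setminus S$ and $k\equiv j$. We claim that

$$B_k:=Y_k(y)\cdot\big(\nabla w^j(y)-\nabla w^j(x)\big)\ge-C\kappa_k\big(|x-y|^2+D(t,\bar t)\big).\tag{6.17}$$

We may assume $r_{k+1}/2\le\bar t\le a_k/2$, since otherwise $Y_k(y)=0$. As $w^j$ depends only on the first two variables, (6.11) gives

$$B_k=P_k(y_1)\,T_k'(y_2)\cdot\partial_1w^j(x)+h_k(\bar t)\big[R_k-T_k(y_2)\cdot\partial_2w^j(x)\big].\tag{6.18}$$

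We distinguish three cases.

*Case 1: $2a_{k+m}\le t\le a_k$.* Here (6.11) also applies at $x$, so

$$B_k=\tfrac12h_k(\bar t)R_k\,|T_k(x_2)-T_k(y_2)|^2.$$

For $n\ge3$ this is non-negative. For $n=2$ we have $r_k=a_k^4$, and hence

$$B_k\ge-C\kappa_k\frac{r_k}{a_k}R_k\lambda_k^2|x-y|^2=-C\kappa_ka_k^{1-\alpha-s}|x-y|^2\ge-C\kappa_k|x-y|^2.$$

*Case 2: $t>a_k$.* Then $2\bar t\le t$. By (6.12), the bracket in (6.18) lies in $[0,2R_k]$. Using (6.12), (6.14) and (6.6), we get

$$B_k\ge-C\kappa_ka_kt^{\alpha-s}-C\kappa_ka_k^{1+\alpha-s}\ge-C\kappa_kt^{1+\alpha-s}\ge-C\kappa_kD(t,\bar t).$$

*Case 3: $t<2a_{k+m}$.* Then $2t\le\bar t$ by (6.9), and $t^\alpha\le C\bar t^{\,1+\alpha}$ by (6.8). Using again (6.12), (6.14) and (6.6), we get

$$|B_k|\le C\kappa_k\big(\bar t^{\,\alpha-s}+t^{\alpha-s}\big)\le C\kappa_kt^{\alpha-s}\le C\kappa_kt^{-s}\,\bar t^{\,1+\alpha}\le C\kappa_kD(t,\bar t).$$

This proves (6.17).

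*Step 7: conclusion.* Summing (6.17) over $k$, we find $\epsilon>0$ such that

$$\epsilon\,Y(y)\cdot\big(\nabla w(y)-\nabla w(x)\big)\ge-|x-y|^2-D(t,\bar t).$$

We stack the two triples of Step 1 with $(\nabla w,\epsilon Y,\epsilon Y\cdot\nabla w)$, so that $v=(v^1,v^2,w)$. The last inequality and (6.7) give (6.4). Since $\varphi^1$ and $\varphi^2$ are bounded on $Q$, (6.3) follows from (6.16).

The first component contributes $(\tau_{11}-1)t^{-s}$ plus a bounded term to $A_x(\tau)$. The second contributes at most $C(1+|\tau|)$. By (6.15) and (6.12), the others contribute at most $C|\tau|t^{\alpha-s}$. As $t\le2$, this proves (6.5).

Finally, $v$ is continuous on $Q$ and smooth outside $S$, with $|\nabla v|\le Ct^{-s}$. It is therefore absolutely continuous on almost every coordinate line, and it belongs to $\mathrm W^{1,p}$ for $p<1/s$. ∎

## 7 Jumps and non-uniqueness

*Proof of Theorem 2.1.* Take $s=1-\alpha$ and $q=1+\alpha$, and choose $m$ large enough for (6.1). As $\alpha\searrow0$,

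$$\gamma=\frac{1-3\alpha}{\ell(1+\alpha)^2}\longrightarrow\begin{cases}1/2&\text{if }n\ge3,\\1/4&\text{if }n=2.\end{cases}$$

We can therefore fix $\alpha$ with $\gamma/(1+\gamma)\ge\beta$ and $(1+\alpha)\theta<1$. If $\beta\le\frac1{257}$ and $\theta<\frac78$, we take instead $\alpha=\frac17$, $s=\frac67$, $q=8\ell$ and $m=2$. Then $N=6$ and $\gamma=1/(16\ell^2)\ge1/256$, so the same two inequalities hold.

Let $(\nabla v,\sigma,\varphi)$ be the triple of Proposition 6.1, and set

$$K:=\Big\{\tau\in\mathbb R^{Nn}:\ \tau_{11}<1,\ \ |\tau|<4+\max_Q|\sigma|\Big\}.$$

Then $d_K(\sigma)=t^{1+\alpha}$ on $Q$. By (6.3)–(6.5), the hypotheses of Proposition 5.1 are satisfied. We obtain a regular integrand $f$ with (G$_\beta$), with $\{f^*<\infty\}=K$, and with $\sigma=\nabla f(\nabla v)$ a.e. in $\Omega$.

Define

$$u:=v+\mathbb 1_{\{x_1>0\}}\,e_1.$$

By Gagliardo's trace theorem there is $u_0\in\mathrm W^{1,1}(\mathbb R^n,\mathbb R^N)$ with the same trace as $u$ on $\partial\Omega$. Then $u$ is bounded and $\mathrm D^su$ has the stated form. On $\{x_1=0\}$ we have

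$$\sigma\cdot(e_1\otimes e_1)=1=\sup_{\tau\in K}\tau_{11}=f^\infty(e_1\otimes e_1).$$

By Lemma 3.2, $u$ is a generalized minimizer and $\sigma$ is the dual solution. The function $d_K(\sigma)^{-\theta}=|x_1|^{-(1+\alpha)\theta}$ is integrable on $\Omega$.

Let $\tilde u$ be any generalized minimizer. By Lemma 3.2, $\nabla\tilde u=\nabla u$, and $\mathrm D^s\tilde u$ is concentrated on $\{x_1=0\}$. Thus $\tilde u-u$, extended by zero, is constant on each of the half-spaces $\{\pm x_1>0\}$. It has bounded support, so it vanishes. ∎

*Proof of Theorem 2.5.* Apply Proposition 6.1 with

$$n=m=2,\qquad s=\frac1{2p},\qquad\alpha=\frac s3,\qquad q=\frac{4(1+\alpha)}\alpha.$$

This gives a triple with six rows and a map $v\in\mathrm W^{1,p}$. Exchanging $x_1$ with $x_2$, and exchanging the two columns, gives a second triple with a map $\hat v$.

For the thirteenth row we use the triple $(0,\zeta,0)$, where

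$$\zeta:=\frac{(\cos x_1\sin x_2,\ -\sin x_1\cos x_2)}{\sqrt{1-\cos^2x_1\cos^2x_2}}$$

outside $(\pi\mathbb Z)^2$, and $\zeta:=0$ on this lattice. This is the flux field of Scherk's surface, familiar from the work of Jenkins & Serrin [14]. It is the rotated gradient of the Lipschitz function $\arcsin(\cos x_1\cos x_2)$, so it is divergence-free. Moreover,

$$1-|\zeta|^2=\frac{\sin^2x_1\sin^2x_2}{1-\cos^2x_1\cos^2x_2}\ge\tfrac12\min\{\sin^2x_1,\sin^2x_2\}\qquad\text{outside }(\pi\mathbb Z)^2.\tag{7.1}$$

Let $(z,\sigma,\varphi)$ be the stack of the three triples, now with $S:=\{x_1\in\pi\mathbb Z\}\cup\{x_2\in\pi\mathbb Z\}$. Writing $\tau^{(13)}$ for the last row of $\tau$, set

$$K:=\Big\{\tau:\ \tau_{1,1}<1,\ \ \tau_{7,2}<1,\ \ |\tau^{(13)}|<1,\ \ |\tau|<4+\sup_Q|\sigma|\Big\}.$$

With $t_*:=\min\{t(x_1),t(x_2)\}$, we deduce from (6.3) and (7.1) that

$$c\,t_*^2\le d_K(\sigma)\le t_*^{1+\alpha},\qquad\varphi\ge c\,t_*^{-(1+\alpha)\gamma}-C\ge c\,d_K(\sigma)^{-\gamma/2}-C$$

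on $Q\setminus S$. The last triple contributes nothing to $A$ or $B$, so (6.4) remains valid. By (6.5), the contribution of each of the first two triples to $A_x$ is bounded above and tends to $-\infty$ near the corresponding lines, locally uniformly on $K$. Proposition 5.1 therefore applies with $\gamma/2$ in place of $\gamma$. It provides a regular integrand $f$ satisfying (G$_\beta$) for $\beta=\gamma/(2+\gamma)$.

Put $u:=(v,\hat v,0)$, so that $\sigma=\nabla f(\nabla u)$ a.e. in $\Omega$. Choose $u_0$ whose first twelve components have the same trace as those of $u$. Let its last component have trace $1$ on $(0,\pi)\times\{0,\pi\}$ and trace $0$ on the rest of $\partial\Omega$.

For $0\le\lambda\le1$, the singular part of the derivative of $u+\lambda\mathbb 1_{(0,\pi)^2}e_{13}$ on $\overline\Omega$ lies in the last row. It is carried by the four sides of the square $(0,\pi)^2$, with the following densities with respect to $\mathscr H^1$:

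| side | density | value of $\zeta$ |
|---|---|---|
| $x_1=0$ | $\lambda e_1$ | $e_1$ |
| $x_1=\pi$ | $-\lambda e_1$ | $-e_1$ |
| $x_2=0$ | $-(1-\lambda)e_2$ | $-e_2$ |
| $x_2=\pi$ | $(1-\lambda)e_2$ | $e_2$ |

Since $f^\infty(e_{13}\otimes\nu)=|\nu|$ for $\nu\in\mathbb R^2$, the hypotheses of Lemma 3.2 hold for every $\lambda\in[0,1]$. All these functions are thus generalized minimizers, and $\sigma$ is the dual solution. It is continuous in $\Omega$, because $\Omega$ contains no point of $(\pi\mathbb Z)^2$. ∎
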